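# A sharp threshold for covariance-weighted cross-validation in semiparametric models for cluster data

Claude

*Autonomous unpublished manuscript*

**Abstract** The constant coefficients of a semivarying-coefficient model with random effects can be sought by comparing unweighted local linear fits through a cross-validation (CV) score weighted by the inverse within-cluster covariance. We ask how strong the random effects can be before this score stops penalising superfluous functional coefficients. Let $\rho$ be the largest share of the variance of an observation that is due to the random effects. For bounded covariates and cluster sizes, non-random bandwidths with an undersmoothed first stage, and standard regularity conditions, we prove that the selection is consistent for all designs if and only if $\rho\le 2\sqrt2-2\approx0.828$. Above this value there are designs in which an overfitted model is chosen with probability tending to one. When $\rho$ is unrestricted, the correct models can be ranked in any order, and no bounded non-constant spectral function of the scaled covariance gives a weight that is always consistent. Two simple modifications restore consistency for every $\rho$. The argument also extends an inequality of Khatri and Rao to nested least squares fits.

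**Keywords** Cluster data · Cross-validation · Kantorovich inequality · Selection consistency · Varying-coefficient models

## 1 Introduction

In the analysis of cluster data, the within-cluster covariance can be used when a model is fitted and again when the fit is assessed. Kernel smoothers commonly ignore it (see Lin and Carroll 2000), whereas prediction errors are naturally standardised by it. This paper concerns what happens when the two choices are combined.

Sun et al. (2012) combined them in a study of first birth intervals in Bangladesh. For the $j$th member of the $i$th cluster, let $y_{ij}$ be the response, $X_{ij}$ a $p$-vector of individual-level variables and $U_{ij}$ the time. Let $Z_i$ be a $q$-vector of cluster-level variables. Their model is

$$y_{ij}=X_{ij}^{\rm T}\{\mathbf A(U_{ij})Z_i+\mathbf e_i\}+Z_i^{\rm T}\boldsymbol\beta(U_{ij})+\epsilon_{ij},\qquad j=1,\dots,n_i,\quad i=1,\dots,m,\tag{1}$$

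where the random effect $\mathbf e_i$ has covariance $\Sigma$ and $\epsilon_{ij}$ has variance $\sigma^2$. Some entries of $\mathbf A(\cdot)$ and $\boldsymbol\beta(\cdot)$ are constant. To find them, the authors fit the functional coefficients by unweighted local least squares and minimise a covariance-weighted, leave-one-cluster-out CV score.

The method relies on the score rising whenever a constant coefficient is treated as functional. Remark 1 of their paper asserts that it does. We show that this depends on

$$\rho=\operatorname*{ess\,sup}\frac{X_{ij}^{\rm T}\Sigma X_{ij}}{\sigma^2+X_{ij}^{\rm T}\Sigma X_{ij}},\tag{2}$$

the largest correlation between two members of a cluster with equal covariates. Under the conditions in the Appendix, the assertion holds for all designs when $\rho\le2\sqrt2-2$ and fails for some design at every larger $\rho$. We also find the exact worst-case change in the score, and weightings that avoid the failure.

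CV was used to identify constant coefficients in related models by Xia et al. (2004), Li and Zhang (2011) and Zhang (2011). Xu and Huang (2012) proved that unweighted leave-subject-out CV tracks the squared error loss of penalised splines. Yang (2007), and Zhang et al. (2023) for weighted losses, gave conditions under which CV picks the procedure with the smaller loss. These results do not say whether the true model has the smaller covariance-weighted loss, which is the issue here.

That a superfluous regressor can help ordinary least squares under non-spherical errors is the idea behind covariance adjustment (Rao 1967). Al-Ghattas (2026) found a different risk reversal, caused by nested convex constraints. The closest inequalities to ours are those of Bloomfield and Watson (1975) and Khatri and Rao (1981), which bound the inefficiency of a single least squares fit. We need to compare two nested fits, both inefficient, and the Khatri–Rao trace bound is a special case of that comparison.

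## 2 Estimation procedure

We recall the estimators of Sun et al. (2012). Put $R_{ij}=((Z_i\otimes X_{ij})^{\rm T},Z_i^{\rm T})^{\rm T}$, a vector of length $L=(p+1)q$, and write (1) as

$$y_{ij}=R_{ij}^{\rm T}\boldsymbol\alpha(U_{ij})+r_{ij},\qquad r_{ij}=X_{ij}^{\rm T}\mathbf e_i+\epsilon_{ij}.$$

The *design* consists of all cluster sizes and covariates. Let $\mathbf x_i=(X_{i1},\dots,X_{in_i})^{\rm T}$. Given the design, $\mathbf r_i=(r_{i1},\dots,r_{in_i})^{\rm T}$ has covariance $\sigma^2\Lambda_i$, where

$$\Lambda_i=I+\sigma^{-2}\mathbf x_i\Sigma\mathbf x_i^{\rm T}.$$

A *model* is the set $S\subseteq\{1,\dots,L\}$ of coefficients treated as functional. Let $G_{ij}$ and $F_{ij}$ be the subvectors of $R_{ij}$ indexed by $S$ and $S^c$. Stacking $y_{ij}$, $r_{ij}$ and $F_{ij}^{\rm T}$ gives $Y$, $\mathbf r$ and $\mathbf F$. The local linear estimator at $u$ with bandwidth $g$ is the part $\theta_0$ of the minimiser of

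$$\sum_{i,j}\big[y_{ij}-G_{ij}^{\rm T}\{\theta_0+\theta_1(U_{ij}-u)\}\big]^2K_g(U_{ij}-u),\qquad K_g(\cdot)=K(\cdot/g)/g.\tag{3}$$

Let $H_g$ be the matrix taking the responses to the resulting fitted values, with $H_g=0$ if $S$ is empty. We use a first-stage bandwidth $h_0$ and a final bandwidth $h$.

### 2.1 The variance components

Let $\hat{\mathbf r}=(I-H_{h_0})Y$ be the residuals of the full model. Fix $c_0>0$ and let $\mathcal I$ be the set of clusters with $\mathbf x_i^{\rm T}\mathbf x_i\ge c_0I$. For these clusters put $\hat{\mathbf e}_i=(\mathbf x_i^{\rm T}\mathbf x_i)^{-1}\mathbf x_i^{\rm T}\hat{\mathbf r}_i$, and set

$$\hat\sigma^2=\frac{\sum_{i\in\mathcal I}|\hat{\mathbf r}_i-\mathbf x_i\hat{\mathbf e}_i|^2}{\sum_{i\in\mathcal I}(n_i-p)},\qquad \hat\Sigma=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\{\hat{\mathbf e}_i\hat{\mathbf e}_i^{\rm T}-\hat\sigma^2(\mathbf x_i^{\rm T}\mathbf x_i)^{-1}\}.$$

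The restriction to $\mathcal I$ is our only change. It keeps the estimators defined for discrete covariates and is not needed in the counterexamples of Theorem 3. Substituting $\hat\sigma^2$ and $\hat\Sigma$ gives $\hat\Lambda_i$ and $\hat\Lambda=\operatorname{diag}(\hat\Lambda_1,\dots,\hat\Lambda_m)$.

### 2.2 The coefficients

For model $S$, put $\tilde{\mathbf F}=(I-H_{h_0})\mathbf F$ and $\tilde Y=(I-H_{h_0})Y$. The vector $\mathbf b$ of constant coefficients is estimated by

$$\hat{\mathbf b}=(\tilde{\mathbf F}^{\rm T}\hat\Lambda^{-1}\tilde{\mathbf F})^{-1}\tilde{\mathbf F}^{\rm T}\hat\Lambda^{-1}\tilde Y.$$

In the final step, the functional coefficients are estimated by applying (3) with bandwidth $h$ to $Y-\mathbf F\hat{\mathbf b}$.

## 3 Model selection

A superscript $\setminus i$ means that the whole procedure is run without cluster $i$. Let $\mathbf r_i^*$ be the resulting vector of prediction errors for that cluster. We consider the scores

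$${\rm CV}(S)=m^{-1}\sum_{i=1}^m(\hat\sigma^{2\setminus i})^{-1}\,\mathbf r_i^{*\rm T}\,\Phi(\hat\Lambda_i^{\setminus i})\,\mathbf r_i^*.\tag{4}$$

Here $\Phi$ is a locally Lipschitz map from positive definite matrices to symmetric matrices of the same size, with $\Phi(\Lambda)$ positive definite whenever $\Lambda\ge I$. The score of Sun et al. (2012) is the case $\Phi(\Lambda)=\Lambda^{-1}$.

Let $S_0$ be the set of non-constant coefficients, and call $S$ *correct* if $S\supseteq S_0$. One may minimise (4) over all models. One may also use backward elimination, which starts from the full model and repeatedly makes the best single deletion until that would increase the score. We call the selection *consistent* if both searches return $S_0$ with probability tending to one.

## 4 Asymptotic properties

A *population* is a distribution for (1) that satisfies conditions (C2)–(C6) in the Appendix. Conditions (C1) and (C7), on the kernel and the bandwidths, are assumed throughout.

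Let $v_{ij}$ and $w_{ij}$ be the $j$th diagonal entries of $\Lambda_i$ and $\Phi(\Lambda_i)$. Symbols without subscripts refer to a typical observation, whose law is defined by $E\chi=E(\sum_j\chi_{1j})/En_1$. Let $f$ be the density of $U$, let $\nu_0=\int K^2$, and put

$$\Omega(u)=E(RR^{\rm T}\mid U=u),\quad V(u)=E(vRR^{\rm T}\mid U=u),\quad W(u)=E(wRR^{\rm T}\mid U=u).$$

With the subscript $S$ denoting a principal submatrix, the *penalty* of model $S$ is

$$D(S)=\int_0^1\operatorname{tr}\{\Omega_S(u)^{-1}V_S(u)\Omega_S(u)^{-1}W_S(u)\}\,du,\qquad D(\emptyset)=0.\tag{5}$$

**Theorem 1** *In every population, the following hold.*

(a) *If $S$ and $S'$ are correct, then $mh\{{\rm CV}(S')-{\rm CV}(S)\}\xrightarrow{P}\nu_0\{D(S')-D(S)\}$.*

(b) *If $S$ is not correct, then $P\{{\rm CV}(S)-{\rm CV}(S_0)>c\}\to1$ for some $c>0$.*

Theorem 1 is a version of Theorems 3–5 of Sun et al. (2012) for general $S$ and $\Phi$. Their $\sigma^2\lambda_1+\lambda_2$ is $D(S_0)$. It shows that the selection is consistent whenever $D$ increases strictly with each added coefficient. Our main result says when this is guaranteed.

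**Theorem 2** *Let $\Phi(\Lambda)=\Lambda^{-1}$ and $\gamma=\rho^2/\{4(1-\rho)\}$. In every population, if $S\subset S'$, $|S|=d$ and $|S'|=d+k$, then*

$$D(S')-D(S)\ge k-\gamma\min(d,k),\qquad D(S)\le\max\Big(1,\frac{1+\gamma}2\Big)D(S').\tag{6}$$

*If $\rho\le2\sqrt2-2$, then $D$ is strictly increasing and the selection is consistent.*

The threshold does not involve the cluster sizes, although the condition number of $\Lambda_i$ can grow in proportion to $n_i$. None of the constants can be improved.

**Theorem 3** *Let $\Phi(\Lambda)=\Lambda^{-1}$. Fix $\rho\in(0,1)$ and $N\ge2$, and consider populations with this value of (2), with $p=1$, $n_i\equiv N$ and normal $\mathbf e_i$ and $\epsilon_{ij}$.*

(a) *For all $d,k\ge1$, there are such populations with $|S_0|=d$, and models $S'\supset S_0$ of size $d+k$, for which $D(S_0)$ and $D(S')$ are arbitrarily close to $d+\gamma\min(d,k)$ and $d+k$, respectively.*

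(b) *If $\rho>2\sqrt2-2$, there is such a population with $Z_i=1$, a functional slope and a constant intercept, in which both searches declare the intercept functional with probability tending to one.*

*Remark 1* The population in (b) also satisfies the conditions of Sun et al. (2012). The step that fails in their Remark 1 is the claim that a matrix $\Psi_3+\Psi_3^{\rm T}$ is positive semidefinite. There $\Psi_3=ab^{\rm T}$, where the last coordinate of $a$ is $0$ and that of $b$ is $-1$. Such a matrix is indefinite unless $a=0$.

*Remark 2* The failure does not come from poor estimation of the loss. The proof of Theorem 1 shows that, among correct models, the score equals the weighted loss of the leave-out fits plus a common term, up to $o_P\{(mh)^{-1}\}$. In that loss the overfitted model really is better.

Without a bound on $\rho$, the penalty need bear no relation to model size.

**Theorem 4** *Let $\Phi(\Lambda)=\Lambda^{-1}$, $k\ge1$ and $\eta>0$. Let $c_J$, $J\subseteq\{1,\dots,k\}$, be any real numbers with $c_\emptyset=0$. There is a population with two functional coefficients and $k$ constant ones, the latter labelled $1,\dots,k$, such that*

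$$|D(S_0\cup J)-D(S_0)-c_J|<\eta\quad\text{for all }J.$$

*In particular, each strict ordering of the $2^k$ correct models is, in some population, the ordering of their scores with probability tending to one.*

One might hope that a milder weight, such as $\Lambda^{-1/2}$ or $I+\Lambda^{-1}$, would be safe. The next theorem gives the worst case for every spectral weight.

**Theorem 5** *Let $\Phi(\Lambda)=\phi(\Lambda)$, where $\phi$ is positive and locally Lipschitz on $(0,\infty)$. The infimum of $D(S\cup\{l\})-D(S)$ over all populations, all $S$ and all $l\notin S$ equals*

$$\Delta(\phi)=\inf_T\big[E\{T\phi(T)\}-{\rm sd}(T)\,{\rm sd}\{\phi(T)\}\big],\tag{7}$$

*where $T\ge1$ ranges over random variables with finitely many values. If $\liminf_{t\to\infty}\phi(t)/t=0$, the selection is consistent in every population if and only if $\phi$ is constant on $[1,\infty)$.*

The growth condition cannot be dropped, since $\phi(t)=t$ has $\Delta(\phi)=1$. There are, however, two ways to keep the correlations in the score.

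**Theorem 6** *The selection is consistent in every population in each of the following cases.*

(a) *All diagonal entries of $\Phi(\Lambda)$ equal $1$. One example is $\Lambda^{-1}$ with its diagonal replaced by ones.*

(b) *$\Phi(\Lambda)=\Lambda^{-1}$, and in the final step of Sect. 2.2 each term of (3) is divided by $\hat v_{ij}=1+X_{ij}^{\rm T}\hat\Sigma X_{ij}/\hat\sigma^2$.*

Finally, (6) has an exact finite-sample counterpart. Suppose a response vector has covariance $\Lambda$ and its mean lies in the range of an orthogonal projection $P$. The risk of the ordinary least squares fit, in the squared norm given by $\Lambda^{-1}$, is then $\operatorname{tr}(P\Lambda P\Lambda^{-1})$.

**Proposition 1** *Let $\Lambda$ be an $n\times n$ positive definite matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Over all orthogonal projections $P\le Q$ of ranks $d$ and $d+k$,*

$$\min\{\operatorname{tr}(Q\Lambda Q\Lambda^{-1})-\operatorname{tr}(P\Lambda P\Lambda^{-1})\}=k-\sum_{i=1}^{\min(d,k)}\frac{(\lambda_i-\lambda_{n+1-i})^2}{4\lambda_i\lambda_{n+1-i}}.$$

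The case $Q=I$ is the trace bound of Khatri and Rao (1981). The case $k=1$ shows that a superfluous regressor can never lower this risk if and only if $\lambda_1/\lambda_n\le3+2\sqrt2$.

## 5 Numerical examples

The values below are evaluations of (5), not simulation results. In both examples $p=1$, $Z_i=1$, $n_i=2$, $\sigma^2=1$ and $\Sigma=\tau$, and $U$ is uniform and independent of $X$. We take $\Phi(\Lambda)=\Lambda^{-1}$, so that $w_{i1}=(1+\tau X_{i2}^2)/(1+\tau X_{i1}^2+\tau X_{i2}^2)$.

First let $X=1$ with probability $1/101$ and $X=0.1$ otherwise. The slope is functional and the intercept is constant. Table 1 shows the reversal occurring near the threshold.

**Table 1** Penalties of the true and full models

| $\tau$ | $\rho$ | True model | Full model | Limiting choice |
|---|---|---|---|---|
| 2 | 0.667 | 1.33 | 2.02 | true |
| 4 | 0.800 | 1.77 | 2.05 | true |
| 6 | 0.857 | 2.22 | 2.08 | full |
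| 8 | 0.889 | 2.66 | 2.11 | full |

Rare covariate values are not necessary for the failure. Let $X$ be $0$ or $1$ with equal probability, let $\tau=20$, and let only the intercept be functional. Then $E(w\mid X=0)=1$ and $E(w\mid X=1)=241/861$. The true model has penalty $Ev\,Ew=6061/861$. The full model has penalty $1+21\times241/861=5922/861$, so it is selected with probability tending to one.

Values of $\rho$ above the threshold are not exotic: the simulation design of Sun et al. (2012) has $\rho=15/17$. Theorem 3 is a worst-case statement and does not imply failure in that design.

## Appendix

### Conditions

(C1) $K$ is a bounded symmetric density supported in $[-1,1]$.

(C2) The clusters are i.i.d. The variables $n_i\ge2$, $X_{ij}$ and $Z_i$ are bounded. Given $(n_i,Z_i)$, the pairs $(X_{ij},U_{ij})$ are i.i.d., and $U_{ij}$ has a density on $[0,1]$ bounded by a fixed constant.

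(C3) The $\mathbf e_i$ and the i.i.d. errors $\epsilon_{ij}$ are independent of each other and of the design. They have mean zero and finite moments of all orders, and $\sigma^2>0$.

(C4) $f$, $\Omega$, $V$ and $\Omega^*(u)=E(v^{-1}RR^{\rm T}\mid U=u)$ are continuous on $[0,1]$, with $f>0$ and $\Omega$ positive definite.

(C5) $\boldsymbol\alpha$ is twice continuously differentiable on $[0,1]$.

(C6) $P(i\in\mathcal I,\ n_i>p)>0$.

(C7) The bandwidths are non-random, with $h\asymp m^{-1/5}$, $h_0/h\to0$ and $mh_0^2\to\infty$.

### Notations

We index observations by single letters $a,b$. Put $\bar n=En_1$, $\mu_2=\int t^2K(t)\,dt$, $\vartheta=(\sigma^2,\Sigma)$ and $\delta_m=m^{-2/5}$. Thus $h^2\asymp(mh)^{-1/2}\asymp\delta_m$ and $h_0^2=o(\delta_m)$. Bounds involving a generic constant $C$ are understood to hold with probability tending to one. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

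Let $\boldsymbol\mu_S$ be the vector with entries $G_a^{\rm T}\boldsymbol\alpha_S(U_a)$, and let

$$F_a^\perp=F_a-\Omega_{S^c,S}(U_a)\Omega_S(U_a)^{-1}G_a.$$

By (C4), $E(F^\perp F^{\perp\rm T}\mid U=u)\ge cI$ for some $c>0$ and all $u$.

If a vector $\mathbf c$ and a matrix $A$ depend only on the design, then, conditionally on the design,

$$\operatorname{var}(\mathbf c^{\rm T}\mathbf r)\le C|\mathbf c|^2,\qquad E|A\mathbf r|^2\le C\|A\|_F^2,\qquad\operatorname{var}(\mathbf r^{\rm T}A\mathbf r)\le C\|A\|_F^2.\tag{8}$$

The last bound follows by splitting the form into within-cluster terms and terms indexed by unordered pairs of clusters. These terms are uncorrelated.

Replacing $X$ by $tX$ and $\Sigma$ by $\Sigma/t^2$ changes neither $\Lambda_i$ nor $D$. When we construct a population in which $X$ takes finitely many values, we may therefore assume that $\mathcal I$ contains every cluster with $\mathbf x_i^{\rm T}\mathbf x_i$ nonsingular. Also, $D$ does not depend on $\boldsymbol\alpha$, so any set can be made to be $S_0$.

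### Proofs

**Lemma 1** *Let $g\in\{h_0,h\}$ and $H=H_g$. Let $H^{\setminus i}$ give the fitted values at all observations when cluster $i$ is left out of (3). The following hold uniformly in $a,b,i$. Parts (i), (iii) and (iv) also hold with $H^{\setminus i}$ in place of $H$.*

(i) *$|H_{ab}|\le C(mg)^{-1}1(|U_a-U_b|\le g)$. Any matrix obeying this bound has absolute row sums, absolute column sums and operator norm at most $C$, and squared Frobenius norm at most $C/g$.*

(ii) *$\sum_{a,b}|H_{ab}-H^{\setminus i}_{ab}|\le C$.*

(iii) *The entries of $(H-I)\boldsymbol\mu_S$ are bounded by $Cg^2$. If $U_a\in[g,1-g]$, the $a$th entry is $\frac12\mu_2g^2G_a^{\rm T}\boldsymbol\alpha_S''(U_a)+o_P(g^2)$.*

(iv) *For each continuous vector function $c$,*

$$F_a^{\rm T}c(U_a)-\sum_bH_{ab}F_b^{\rm T}c(U_b)=F_a^{\perp\rm T}c(U_a)+o_P(1).$$

*Proof* Let $K_1$ be bounded and supported in $[-1,1]$. Let $\chi_b$ be a bounded function of the covariates of observation $b$, with $\bar\chi(u)=E(\chi\mid U=u)$ continuous. Condition on the cluster containing $a$, apply Bernstein's inequality to the other clusters, and take a union bound. As $mg/\log m\to\infty$, we obtain, uniformly in $a$,

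$$\frac1{mg}\sum_bK_1\Big(\frac{U_b-U_a}g\Big)\chi_b=\bar nf(U_a)\bar\chi(U_a)\int_{-U_a/g}^{(1-U_a)/g}K_1(t)\,dt+o_P(1).\tag{9}$$

Deleting any cluster changes the left side by at most $C/(mg)$. In particular, at most $Cmg$ observations lie within $g$ of any $U_a$.

Put $\Gamma_{ab}=(1,(U_b-U_a)/g)^{\rm T}\otimes G_b$ and $N_a=m^{-1}\sum_b\Gamma_{ab}\Gamma_{ab}^{\rm T}K_g(U_b-U_a)$. Then

$$H_{ab}=m^{-1}(G_a^{\rm T},0)N_a^{-1}\Gamma_{ab}K_g(U_b-U_a),\qquad N_a=\bar nf(U_a)\,\mathcal K_a\otimes\Omega_S(U_a)+o_P(1).\tag{10}$$

Here $\mathcal K_a$ is the integral of $(1,t)^{\rm T}(1,t)K(t)$ over the range in (9). It is uniformly positive definite, and equals $\operatorname{diag}(1,\mu_2)$ when $U_a\in[g,1-g]$. This proves (i).

Deleting cluster $i$ affects at most $Cmg$ rows. In each of them $N_a^{-1}$ changes by at most $C/(mg)$, and a bounded number of entries become zero. Each such row therefore changes by at most $C/(mg)$ in $\ell^1$ norm, which gives (ii).

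The smoother reproduces linear coefficient functions exactly, so (iii) follows from Taylor's formula, (9) and (10). For (iv), apply (9) to $m^{-1}\sum_b\Gamma_{ab}K_g(U_b-U_a)F_b^{\rm T}c(U_b)$. The kernel moments that appear form the first column of $\mathcal K_a$, which $\mathcal K_a^{-1}$ maps to $(1,0)^{\rm T}$. □

**Lemma 2** *We have $\hat\vartheta-\vartheta=o_P(\delta_m)$ and $\hat{\mathbf b}=O_P(1)$. If $S$ is correct, $\hat{\mathbf b}-\mathbf b=o_P(\delta_m)$. For every $S$,*

$$\max_i\{|\hat\vartheta^{\setminus i}-\hat\vartheta|+|\hat{\mathbf b}^{\setminus i}-\hat{\mathbf b}|\}=o_P(\delta_m^2).$$

*Proof* Write $H=H_{h_0}$. By (C6), $\hat\vartheta$ is a smooth function of finitely many averages. Each is either an average of bounded design variables or has the form $m^{-1}\hat{\mathbf r}^{\rm T}B\hat{\mathbf r}$, where $B$ is block diagonal and its $i$th block is a bounded function of the design of cluster $i$. If $\hat{\mathbf r}$ is replaced by $\mathbf r$ and the averages by their expectations, this function returns $\vartheta$.

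By Lemma 1(iii), $\hat{\mathbf r}=\mathbf r-H\mathbf r+O(h_0^2)$ entrywise. By Lemma 1(i) and (8), $m^{-1}|H\mathbf r|^2=O_P\{(mh_0)^{-1}\}$. Likewise, $m^{-1}\mathbf r^{\rm T}BH\mathbf r$ has conditional mean $O\{(mh_0)^{-1}\}$ and conditional standard deviation $O(m^{-1}h_0^{-1/2})$. Hence $\hat\vartheta-\vartheta=O_P(m^{-1/2}+h_0^2)=o_P(\delta_m)$.

The entries of $\tilde{\mathbf F}$ are bounded. By Lemma 1(iv), the eigenvalues of $m^{-1}\tilde{\mathbf F}^{\rm T}\hat\Lambda^{-1}\tilde{\mathbf F}$ are bounded away from zero. Thus $\hat{\mathbf b}=O_P(1)$. If $S$ is correct, $\hat{\mathbf b}-\mathbf b$ is the inverse of that matrix times

$$m^{-1}\tilde{\mathbf F}^{\rm T}\hat\Lambda^{-1}(I-H)(\boldsymbol\mu_S+\mathbf r).$$

The part containing $\boldsymbol\mu_S$ is $O_P(h_0^2)$. In the part containing $\mathbf r$, replacing $\hat\Lambda$ by its true value costs $o_P(\delta_m)$, and what remains is $O_P(m^{-1/2})$ by (8).

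Finally, $\bar y=1+\max_a|y_a|=O_P(m^{1/30})$ by (C3). The entries of $\hat{\mathbf r}$ and $\tilde Y$ are bounded by $C\bar y$. By Lemma 1(ii), deleting a cluster changes these vectors by at most $C\bar y$ in $\ell^1$ norm, and the columns of $\tilde{\mathbf F}$ by at most $C$. So $\hat\vartheta$ changes by at most $C\bar y^2/m$, and the two averages defining $\hat{\mathbf b}$ change by at most $C\bar y^3/m=O_P(m^{-9/10})$. □

*Proof of Theorem 1* Let $\bar H$ be the matrix whose rows in cluster $i$ are those of $H_h^{\setminus i}$. It satisfies parts (i), (iii) and (iv) of Lemma 1, and its diagonal blocks vanish. Put $\bar{\mathbf F}=(I-\bar H)\mathbf F$ and $\boldsymbol\psi=(\bar H-I)\boldsymbol\mu_S$. Let $\hat M$ be the block diagonal weight matrix in (4), and let $M$ have blocks $\sigma^{-2}\Phi(\Lambda_i)$. By Lemma 2, $\|\hat M-M\|=o_P(\delta_m)$. With $\mathbf z=\mathbf r-\mathbf r^*$,

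$${\rm CV}(S)-m^{-1}\mathbf r^{\rm T}\hat M\mathbf r=m^{-1}(\mathbf z^{\rm T}\hat M\mathbf z-2\mathbf r^{\rm T}\hat M\mathbf z).\tag{11}$$

The term subtracted on the left does not depend on $S$.

(a) If $S$ is correct, the $i$th block of $\mathbf z$ is

$$\mathbf z_i=\boldsymbol\psi_i+(\bar H\mathbf r)_i+\bar{\mathbf F}_i(\hat{\mathbf b}^{\setminus i}-\mathbf b).\tag{12}$$

Hence $m^{-1}|\mathbf z|^2=O_P(\delta_m^2)$. By the Cauchy–Schwarz inequality and Lemma 2, we may replace $\hat M$ by $M$ and $\hat{\mathbf b}^{\setminus i}$ by $\hat{\mathbf b}$ on the right of (11), at a cost of $o_P(\delta_m^2)$.

The three quantities

$$m^{-1}\mathbf r^{\rm T}M\boldsymbol\psi,\qquad m^{-1}\boldsymbol\psi^{\rm T}M\bar H\mathbf r,\qquad m^{-1}\mathbf r^{\rm T}M\bar H\mathbf r$$

have conditional mean zero, the last because the diagonal blocks of $M\bar H$ vanish. By (8) they are $O_P(m^{-9/10})$. Also $m^{-1}\mathbf r^{\rm T}M\bar{\mathbf F}=O_P(m^{-1/2})$, so every term containing $\hat{\mathbf b}-\mathbf b$ is $o_P(\delta_m^2)$. The right side of (11) is therefore

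$$m^{-1}\boldsymbol\psi^{\rm T}M\boldsymbol\psi+m^{-1}\mathbf r^{\rm T}\bar H^{\rm T}M\bar H\mathbf r+o_P(\delta_m^2).\tag{13}$$

Only $O_P(mh)$ observations have $U_a\notin[h,1-h]$. So, by Lemma 1(iii), we may replace $\psi_a$ by $\frac12\mu_2h^2R_a^{\rm T}\boldsymbol\alpha''(U_a)$. The first term of (13) is then the same for all correct models.

By (8), the second term has conditional standard deviation $O(m^{-9/10})$. Its conditional mean, multiplied by $mh$, is

$$h\sum_{i\ne i'}\ \sum_{a,a'\in i}\ \sum_{b,b'\in i'}\Phi(\Lambda_i)_{aa'}(\Lambda_{i'})_{bb'}\bar H_{ab}\bar H_{a'b'}.$$

A summand is bounded by $C(mh)^{-2}1(|U_a-U_b|\le h,\ |U_{a'}-U_{b'}|\le h)$. If $(a,b)\ne(a',b')$, this event has probability $O(h^2)$ by (C2), so these summands contribute $O_P(h)$ in total.

The remaining summands give $h\sum_aw_a\sum_bv_b\bar H_{ab}^2$. The boundary rows contribute $O_P(h)$. For the other rows, (9) and (10) give, uniformly,

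$$mh\sum_bv_b\bar H_{ab}^2=\frac{\nu_0\,G_a^{\rm T}(\Omega_S^{-1}V_S\Omega_S^{-1})(U_a)\,G_a}{\bar nf(U_a)}+o_P(1).$$

Multiply by $w_a/m$ and sum over $a$. By the law of large numbers the limit is $\nu_0D(S)$.

(b) By Lemmas 1 and 2, $z_a=F_a^{\perp\rm T}\{\hat{\mathbf b}-\boldsymbol\alpha_{S^c}(U_a)\}$ up to an error whose mean square is $o_P(1)$. This expression is affine in $\hat{\mathbf b}=O_P(1)$. Applying the law of large numbers to its coefficients gives $m^{-1}\mathbf r^{\rm T}\hat M\mathbf z=o_P(1)$ and, for some $c>0$,

$$m^{-1}\mathbf z^{\rm T}\hat M\mathbf z\ge c\int_0^1|\hat{\mathbf b}-\boldsymbol\alpha_{S^c}(u)|^2du+o_P(1).$$

Since $\boldsymbol\alpha_{S^c}$ is not constant, the integral is bounded below by a positive constant. For $S_0$, the right side of (11) is $o_P(1)$. □

The next lemma contains the geometry of the problem. Part (b) uses the reflection argument familiar from Buzano's inequality.

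**Lemma 3** *Let $A,B$ be bounded self-adjoint operators on a real Hilbert space, and write $\mathcal T(P)=\operatorname{tr}(PAPB)$. Let $P\le Q$ be orthogonal projections of ranks $d$ and $d+k$. Put $\Pi=Q-P$ and $\ell=\min(d,k)$.*

(a) *The operator $P+Q-I$ has norm at most $1$ and vanishes on the range of $\Pi$, and*

$$\mathcal T(Q)-\mathcal T(P)=\operatorname{tr}(\Pi AB\Pi)+\operatorname{tr}\{\Pi A(P+Q-I)B\Pi\}.$$

(b) *Suppose $\Pi$ projects onto a unit vector $\xi$. Put $x=(I-\Pi)A\xi$ and $y=(I-\Pi)B\xi$. Then*

$$\mathcal T(Q)-\mathcal T(P)\ge\langle A\xi,B\xi\rangle-|x|\,|y|.$$

*For each $\xi$, equality holds for some $P$ of rank at most one.*

(c) *Suppose $\langle\xi,A\xi\rangle\langle\xi,B\xi\rangle\ge1$ for all unit vectors $\xi$. Then there is a projection $P'$ with $P\le P'\le Q$, $\operatorname{rank}(Q-P')=\ell$ and $\mathcal T(P')-\mathcal T(P)\ge k-\ell$.*

*Proof* (a) The operator $P+Q-I$ acts as $1$, $0$ and $-1$ on the ranges of $P$, $\Pi$ and $I-Q$. Expanding $Q=P+\Pi$ gives

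$$\mathcal T(Q)-\mathcal T(P)=\operatorname{tr}\{\Pi A(\Pi+2P)B\Pi\},\tag{14}$$

and $\Pi+2P=I+(P+Q-I)$.

(b) By (a), the difference is $\langle A\xi,B\xi\rangle+\langle x,(P+Q-I)y\rangle$, which gives the bound. Equality is automatic if $x$ or $y$ is zero. Otherwise let $P$ project onto the span of $x/|x|-y/|y|$, which is orthogonal to $\xi$. On $\xi^\perp$ we have $P+Q-I=2P-I$, and this operator maps $y/|y|$ to $-x/|x|$.

(c) The kernel of $PA$ on the range of $\Pi$ has dimension at least $k-\ell$. Let $\Pi_0$ project onto a subspace of this kernel of dimension $k-\ell$, and put $P'=P+\Pi_0$. Choose an orthonormal basis $\{\xi_j\}$ of the subspace that diagonalises $\Pi_0A\Pi_0$. By (14),

$$\mathcal T(P')-\mathcal T(P)=\sum_j\langle\xi_j,A\xi_j\rangle\langle\xi_j,B\xi_j\rangle\ge k-\ell.\qquad□$$

*Proof of Theorem 2* Fix $u$ and work in $L^2$ of the law of the typical observation given $U=u$. Let $A$ and $B$ be multiplication by $v$ and $w$. Let $P_S$ project onto the span of the components of $R$ indexed by $S$. The integrand in (5) is then $\mathcal T(P_S)$.

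Put $\kappa=1/(1-\rho)$, so that $\gamma=(\kappa-1)^2/(4\kappa)$. From (2), $\Lambda_i\ge I$ and the Cauchy–Schwarz inequality,

$$1\le v\le\kappa,\qquad1/v\le w\le1.$$

A unit vector $\xi$ defines a probability measure with density $\xi^2$. Denote its mean and standard deviation by $E_\xi$ and ${\rm sd}_\xi$. A standard deviation is at most half the range, so the bound in Lemma 3(b) is

$$E_\xi(vw)-{\rm sd}_\xi(v)\,{\rm sd}_\xi(w)\ge1-\frac{\kappa-1}2\cdot\frac{1-\kappa^{-1}}2=1-\gamma.\tag{15}$$

Moreover, $E_\xi v\,E_\xi w\ge(E_\xi\sqrt{vw})^2\ge1$. Apply Lemma 3(c), and then add the remaining $\ell$ dimensions one at a time. This gives

$$\mathcal T(P_{S'})-\mathcal T(P_S)\ge k-\ell+\ell(1-\gamma)=k-\gamma\ell.$$

Integrating over $u$ proves the first inequality in (6). It implies the second when $\gamma\le1$. Applied to $\emptyset\subset S'$, it also gives $D(S')\ge d+k\ge2\ell$. Hence, for $\gamma>1$,

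$$D(S)\le D(S')+(\gamma-1)\ell\le\tfrac12(1+\gamma)D(S').$$

The condition $\rho\le2\sqrt2-2$ is equivalent to $\gamma\le1$. It remains to show that single increments are strictly positive, including when $\gamma=1$.

The equality $v_{ij}w_{ij}=1$ requires the $j$th coordinate vector to be an eigenvector of $\Lambda_i$, that is, $X_{ij}^{\rm T}\Sigma X_{il}=0$ for all $l\ne j$. By (C2), given $(n_i,Z_i,X_{ij},U_{ij})$, another member of the cluster almost surely has positive probability of falling in any neighbourhood of $X_{ij}$. Therefore $E(vw\mid X,Z,U)>1$ almost surely on $\{v>1\}$.

The vector $\xi$ associated with a single increment is a function of $(X,Z)$. For almost every $u$, there are thus two cases. If $\xi^2$ gives positive mass to $\{v>1\}$, then $E_\xi(vw)>1$ and (15) is strict. Otherwise ${\rm sd}_\xi(v)=0$ and the increment is at least $1$. So $D$ is strictly increasing, and Theorem 1 gives consistency. □

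*Proof of Theorem 3* Take $\sigma^2=1$ and $\Sigma=\kappa-1$, where $\kappa=1/(1-\rho)$. Let $U$ be uniform and independent of $X$. For small $\varepsilon>0$, let

$$P(X=1)=\frac{\varepsilon^2}{1+\varepsilon^2},\qquad P(X=\varepsilon)=\frac1{1+\varepsilon^2}.$$

The two values contribute equally to $EX^2$. Let $v_0,w_0$ be the conditional means of $v,w$ given $X=\varepsilon$, and $v_1,w_1$ those given $X=1$. Then $v_1=\kappa$. As $\varepsilon\to0$, the other $N-1$ members of the cluster all have $X=\varepsilon$ with probability tending to one. Hence $v_0\to1$, $w_0\to1$ and $w_1\to1/\kappa$.

With $Z=1$, formula (5) gives

$$D(\text{slope})=\tfrac14(v_0+v_1)(w_0+w_1)\to1+\gamma,$$

$$D(\text{intercept})=Ev\,Ew\to1,\qquad D(\text{both})=v_0w_0+v_1w_1\to2.$$

If $\gamma>1$, fix $\varepsilon$ so small that $D(\text{both})<D(\text{slope})$, and let only the slope be functional. Theorem 1 gives (b).

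For (a), take $q=\max(d,k)$. Let $Z$ be uniform on the coordinate vectors of $\mathbb R^q$, independently of the other variables. Then $\Omega$, $V$ and $W$ split into $q$ blocks, each with its own slope and intercept, and $D$ is additive over the blocks. Let $S_0$ consist of the first $d$ slopes, and let $S'$ also contain the first $k$ intercepts.

When $d\le k$, the limits above give $D(S_0)\to d+\gamma d$ and $D(S')\to2d+(k-d)$, as required. When $d>k$, modify the law of $X$ given that $Z$ is one of the last $d-k$ coordinate vectors, making it uniform on $\{\varepsilon,2\varepsilon\}$. In those blocks $v$ and $w$ tend to $1$ uniformly, so each slope contributes $1$ in the limit. Then $D(S_0)\to d+\gamma k$ and $D(S')\to2k+(d-k)$. □

To prove Theorems 4 and 5, we show that any finite-dimensional configuration can be realised, approximately, within (1).

**Lemma 4** *Let $\Phi(\Lambda)=\phi(\Lambda)$ be as in Theorem 5. Define $\mathcal T$ with $A=\operatorname{diag}(t_1,\dots,t_s)\ge I$ and $B=\phi(A)$. Let $\Xi(u)$ be an $s\times p$ matrix of rank $p$ that is a step function of $u$, and let $P_J(u)$ project onto the span of its columns indexed by $J$. There are populations with $Z=1$ in which $D(J)$ is arbitrarily close to $\int_0^1\mathcal T\{P_J(u)\}\,du$, simultaneously for all sets $J$ of slopes. In these populations, adding the intercept to $J$ increases $D$ by a positive amount that does not depend on $J$.*

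*Proof* By continuity we may assume that every $t_j>1$. Take $\sigma^2=1$, $\Sigma=I$, $n_i=p+1$ and $U$ uniform. Given $U=u$, for each nonzero row $x_j^{\rm T}$ of $\Xi(u)$, let $X$ take each of the two values

$$\pm(t_j-1)^{1/2}x_j/|x_j|\quad\text{with probability}\quad\frac{\varepsilon|x_j|^2}{2(t_j-1)}.$$

Let $X=0$ otherwise. At the displayed values, $v=t_j$. With probability $1-O(\varepsilon)$ the other members of the cluster have $X=0$, in which case $\Lambda_i$ is diagonal and $w=\phi(t_j)$. The slope blocks of $\Omega$, $V$ and $W$ are therefore

$$\varepsilon\,\Xi^{\rm T}\Xi,\qquad\varepsilon\,\Xi^{\rm T}A\Xi,\qquad\varepsilon\{\Xi^{\rm T}B\Xi+O(\varepsilon)\}.$$

So the integrand in (5) is $\mathcal T\{P_J(u)\}+O(\varepsilon)$.

Changing the sign of $X_{ij}$ conjugates $\Lambda_i$ by a diagonal sign matrix, and so leaves $v_{ij}$ and $w_{ij}$ unchanged. The intercept thus forms a separate block in all three matrices, and it adds $E(v\mid U=u)E(w\mid U=u)>0$ to the integrand.

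To meet (C4), interpolate between neighbouring laws of $X$ by mixtures on short intervals around the jumps of $\Xi$. The integrand lies between $0$ and $L\sup v\sup w$, so these intervals contribute arbitrarily little. Condition (C6) holds because $\Xi$ has rank $p$. □

*Proof of Theorem 4* By Möbius inversion, there are numbers $a_{J'}$ with

$$c_J-|J|=\sum_{\emptyset\ne J'\subseteq J}a_{J'}.$$

After a small perturbation we may assume they are not all zero. Choose $\kappa>1$ so that $\gamma=(\kappa-1)^2/(4\kappa)$ equals $\sum|a_{J'}|$. Divide $[0,1]$ into intervals of lengths $|a_{J'}|/\gamma$.

Let $A=\operatorname{diag}(\kappa,1,\dots,1)$ act on $\mathbb R^{k+3}$, with coordinate vectors $\iota_1,\dots,\iota_{k+3}$, and let $B=A^{-1}$. Put $\omega_\pm=(\iota_1\pm\iota_2)/\sqrt2$. The value of $\mathcal T$ is $1+\gamma$ on the line through $\omega_+$ or $\omega_-$, and $2$ on the plane they span. Adding a subspace of $\operatorname{span}(\iota_3,\dots,\iota_{k+3})$ adds its dimension to $\mathcal T$.

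On the interval for $J'$, choose $\zeta_1,\dots,\zeta_k\in\operatorname{span}(\iota_4,\dots,\iota_{k+3})$ whose only linear relation, up to a scalar, is $\sum_{j\in J'}\zeta_j=0$. For $\delta>0$, let $\Xi$ have the linearly independent columns

$$\xi_0=\begin{cases}\iota_3,&a_{J'}>0,\\ \omega_-,&a_{J'}<0,\end{cases}\qquad\xi_j=\zeta_j+\delta\omega_+,\quad j=1,\dots,k.$$

If $J'\not\subseteq J$, the vectors $\zeta_j$, $j\in J$, are linearly independent. As $\delta\to0$, $P_{\{0\}\cup J}$ then converges to the projection onto their span together with $\xi_0$. If $J'\subseteq J$, the range of $P_{\{0\}\cup J}$ is spanned by $\xi_0$, $\omega_+$ and these $\zeta_j$, whose span now has dimension $|J|-1$. In both cases

$$\mathcal T(P_{\{0\}\cup J})-\mathcal T(P_{\{0\}})\to|J|+\gamma\operatorname{sign}(a_{J'})1(J'\subseteq J).$$

The integral of this limit over $[0,1]$ is $c_J$. Apply Lemma 4, with $S_0$ consisting of the intercept and slope $0$. The statement about orderings follows from Theorem 1(a). □

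*Proof of Theorem 5* For observation $(i,j)$, take an orthonormal eigenbasis of $\Lambda_i$. Draw an eigenvalue $T$, giving each eigenvector probability equal to the square of its $j$th coordinate. Then $T\ge1$ is bounded, and $T$ and $\phi(T)$ have conditional means $v_{ij}$ and $w_{ij}$. So $V$ and $W$ are unchanged if $(v,w)$ is replaced by $(T,\phi(T))$.

Apply Lemma 3(b) on this enlarged probability space, as in (15), and approximate $T$ by variables with finitely many values. Every single increment of $D$ is then seen to be at least $\Delta(\phi)$.

Conversely, let $T$ take values $t_j$ with probabilities $\pi_j$. Put $A=\operatorname{diag}(t_j)$, $B=\phi(A)$ and $\xi=(\sqrt{\pi_j})_j$. By the equality case of Lemma 3(b), adding $\xi$ to a suitable subspace of dimension at most one increases $\mathcal T$ by the expression in brackets in (7). Lemma 4 realises this increment to any accuracy. This proves (7).

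If $\phi$ equals a constant $c$ on $[1,\infty)$, then $\Delta(\phi)=c>0$ and the selection is consistent.

Otherwise choose $t_1,t_2\ge1$ with $\phi(t_1)\ne\phi(t_2)$, and fix $\beta>0$. Let $T=t$ with probability $(\beta/t)^2$, and divide the remaining probability equally between $t_1$ and $t_2$. Let $t\to\infty$ along a sequence on which $\phi(t)/t\to0$. Then $\liminf{\rm sd}(T)\ge\beta$ and $\liminf{\rm sd}\{\phi(T)\}\ge|\phi(t_1)-\phi(t_2)|/2$. Hence

$$\Delta(\phi)\le\tfrac12\{t_1\phi(t_1)+t_2\phi(t_2)\}-\tfrac12\beta\,|\phi(t_1)-\phi(t_2)|.$$

Since $\beta$ is arbitrary, $\Delta(\phi)=-\infty$.

A negative increment cannot start from the empty model, so the construction gives a population with two slopes and $D(\{1,2\})<D(\{1\})$. Take $S_0=\{1\}$. Adding the intercept increases $D$, so $\{1,2\}$ has the smallest penalty among the correct models. It is one deletion from the full model, so both searches return it with probability tending to one. □

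*Proof of Theorem 6* (a) In the representation used for Theorem 2, $B$ is now the identity. Each single increment of $\mathcal T$ equals $E_\xi v\ge1$, and Theorem 1 applies.

(b) First use the true weights $1/v_b$ in the final step. They lie between positive constants. Lemma 1 and the proof of Theorem 1 then apply to the final smoother, with $\Omega$ replaced by $\Omega^*$ and $V$ replaced by $E(v^{-2}vRR^{\rm T}\mid U=u)=\Omega^*$. The penalty becomes

$$\int_0^1\operatorname{tr}\{\Omega_S^*(u)^{-1}W_S(u)\}\,du.$$

Its integrand is $\operatorname{tr}(P_S^*B^*)$, where $P_S^*$ projects onto the span of the components of $R/\sqrt v$ indexed by $S$, and $B^*$ is multiplication by $vw\ge1$. Each single increment is therefore at least $1$.

It remains to allow for estimated weights. On a fixed neighbourhood of $\vartheta$, formula (10) with weights shows that $\bar H$ and its first two derivatives with respect to $\vartheta$ obey the bound in Lemma 1(i). Linear coefficient functions are reproduced for all weights, so the derivatives of $\psi_a$ are $O(h^2)$.

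Now replace $\vartheta$ by $\hat\vartheta^{\setminus i}=\vartheta+o_P(\delta_m)$ in the $i$th block of rows. The first and third terms of (12) change by $o_P(\delta_m^2)$, uniformly. Expand the second term to second order. By (8), its first derivative at $\vartheta$ has root mean square $O_P(\delta_m)$. By Lemma 1(i), its second derivative has root mean square $O_P(1)$ at any intermediate points. So $\mathbf z$ changes by $o_P(\delta_m^2)$ in root mean square, and the score changes by $o_P(\delta_m^2)$.

For an incorrect model, the same derivative bound shows that the score changes by $o_P(1)$. Both conclusions of Theorem 1 thus hold with the new penalty. □

*Proof of Proposition 1* Apply Lemma 3 with $A=\Lambda$ and $B=\Lambda^{-1}$. The hypothesis of part (c) holds by the Cauchy–Schwarz inequality. Take $P'$ from that part and put $\Pi'=Q-P'$, which has rank $\ell\le n/2$.

Let $s_i$ and $s_i'$ be the singular values, in decreasing order, of $(I-\Pi')\Lambda\Pi'$ and $(I-\Pi')\Lambda^{-1}\Pi'$. Part (a) and von Neumann's trace inequality give

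$$\mathcal T(Q)-\mathcal T(P')\ge\ell-\sum_{i\le\ell}s_is_i'.$$

The spectral spread inequality of Massey et al. (2021) states that, for $j\le n/2$, the $j$ largest singular values of an off-diagonal block of a symmetric matrix sum to at most half the difference between the sums of its $j$ largest and $j$ smallest eigenvalues. So the partial sums of $s_i$ and $s_i'$ are bounded by those of

$$a_i=\tfrac12(\lambda_i-\lambda_{n+1-i})\quad\text{and}\quad a_i'=\tfrac12(\lambda_{n+1-i}^{-1}-\lambda_i^{-1}),$$

respectively. All four sequences are nonnegative and nonincreasing for $i\le\ell$. Two summations by parts give $\sum s_is_i'\le\sum a_is_i'\le\sum a_ia_i'$. Adding $\mathcal T(P')-\mathcal T(P)\ge k-\ell$ proves the lower bound.

For equality, let $\xi_1,\dots,\xi_n$ be corresponding orthonormal eigenvectors of $\Lambda$. Let $P$ project onto the span of $\xi_i+\xi_{n+1-i}$, $i\le\ell$, and $d-\ell$ further eigenvectors. Let $Q$ project onto the span of the $d+\ell$ eigenvectors used so far and $k-\ell$ more. Then $\mathcal T(Q)=d+k$ and $\mathcal T(P)=d+\sum_{i\le\ell}a_ia_i'$. □
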